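# Strong stabilization of impedance passive systems by power law output feedback: the exact spectral condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider impedance passive system nodes, with an arbitrary Hilbert input space, that are approximately observable or approximately controllable in infinite time. The loop is closed by $u=-\psi(\|y\|)\,y/\|y\|$, where $\psi$ is continuous, nondecreasing and comparable to $r^{p-1}$ near zero, $1<p<\infty$. Let $S\subset\mathbb R$ be closed. We prove that all closed-loop trajectories of all such systems with $\sigma(A)\cap i\mathbb R\subset iS$ converge strongly to zero if and only if $S$ carries no probability measure whose Fourier transform is in the Figà-Talamanca–Herz algebra $\mathcal A_p$. The systems that prove necessity have bounded generating operators, colocated actuators and sensors, and an infinite-dimensional input space. For every finite $p_0\ge2$ we construct a compact set of Hausdorff dimension zero that satisfies the condition exactly when $p_0/(p_0-1)\le p\le p_0$. Thus, for $p\neq2$, no bound on the Hausdorff dimension of $\sigma(A)\cap i\mathbb R$ guarantees strong stabilization in this class of systems.

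## 1. The main results

Curtain and Weiss [7] proved that the feedback $u=-\kappa y$, $\kappa>0$, strongly stabilizes an approximately observable or approximately controllable impedance passive system, provided that its spectrum on the imaginary axis is countable. Many dampers follow a power law instead of a linear one. In this paper we determine, for each exponent, exactly which sets can take the place of the countable ones.

We use the terminology of [7]. The plant is a system node $\Sigma$ with generating triple $(A,B,C)$, transfer function $\mathbf G$ and semigroup $\mathbb T$. Its state space $X$ and its input and output space $U$ are complex Hilbert spaces, and well-posedness is not assumed. The plant is *impedance passive* if its trajectories satisfy
$$\|z(t_2)\|^2-\|z(t_1)\|^2\le 2\int_{t_1}^{t_2}\operatorname{Re}\langle u(t),y(t)\rangle\,dt,\qquad t_1\le t_2. \tag{1.1}$$
It is *approximately observable* if the only $x\in\mathcal D(A)$ with $C\mathbb T_tx=0$ for all $t\geq 0$ is $x=0$. It is *approximately controllable* if $(A^*,B^*)$ is approximately observable. Throughout, $1<p<\infty$ and $p'=p/(p-1)$.

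**Definition 1.1.** A *gain of order $p$* is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that, for some $c\ge1$,
$$c^{-1}r^{p-1}\le\psi(r)\le c\,r^{p-1}\qquad\forall\, r\in[0,1].$$
It defines a monotone map on $U$ by $\phi(y)=\psi(\|y\|)y/\|y\|$, $\phi(0)=0$. We say that $\psi$ *strongly stabilizes* $\Sigma$ if $\|z(t)\|\to0$ along every trajectory on $[0,\infty)$ with $u=-\phi(y)$.

For example, the cubic law $u=-\|y\|^2y$ and its saturated versions have order $4$. Trajectories are defined in Section 2. If $\Sigma$ is impedance passive and $\psi$ is linear for large $r$, then closed-loop trajectories exist for all initial states (Lemma 3.1).

The *Figà-Talamanca–Herz algebra* $\mathcal A_p$ consists of the functions
$$F=\sum_j a_j*b_j,\qquad \sum_j\|a_j\|_{L^p(\mathbb R)}\|b_j\|_{L^{p'}(\mathbb R)}<\infty,$$
normed by the infimum of the last sum. For a finite measure $\nu$ on $\mathbb R$ we write $\check\nu(t)=\int e^{i\omega t}\,d\nu(\omega)$, and similarly for integrable functions.

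**Definition 1.2.** A closed set $S\subset\mathbb R$ is *$p$-null* if it carries no probability measure $\nu$ with $\check\nu\in\mathcal A_p$.

Our main result is proved in Sections 4 and 5.

**Theorem 1.3.** *Let $\psi$ be a gain of order $p$ and let $S\subset\mathbb R$ be closed. The following are equivalent.*

*(a) The gain $\psi$ strongly stabilizes every impedance passive system node, with any Hilbert input space, that is approximately observable or approximately controllable and satisfies $\sigma(A)\cap i\mathbb R\subset iS$.*

*(b) The set $S$ is $p$-null.*

*If (b) fails, then (a) fails for a system that is both approximately observable and approximately controllable, with $A$ bounded and normal, $\mathbb T$ strongly stable, $B$ bounded, $C=B^*$ and $\dim U=\infty$.*

The $2$-null sets are the closed sets of Lebesgue measure zero. Since $\mathcal A_p\subset C_0(\mathbb R)$, Wiener's lemma shows that closed countable sets are $p$-null for every $p$. Since $\mathcal A_p=\mathcal A_{p'}$, the cubic law and the cube root law work for exactly the same sets $S$. The condition becomes more restrictive as $|1/p-1/2|$ grows. The next theorem, proved in Section 6, shows that it does so strictly.

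**Theorem 1.4.** *For every $p_0\in[2,\infty)$ there is a compact set of Hausdorff dimension zero which is $p$-null if and only if $p_0'\le p\le p_0$.*

For $p>2$, a comparison with undamped motions suggests the critical dimension $2/p$ (Remark 5.4). Theorem 1.4 shows that, in the class of systems considered here, there is no critical dimension. For $p_0=2$ it gives a set of dimension zero for which (a) fails for every gain of every order $p\ne2$.

In the other direction, the numbers in $[0,1]$ with a ternary expansion whose digits vanish in all the positions $k^2$ form a set of dimension one. This set is $p$-null for all $p$, because its probability measures satisfy $|\check\nu(2\pi 3^{k^2-1})|\ge1/2$.

The sufficiency of (b) holds in particular when $\dim U<\infty$. We do not know whether (b) remains necessary if only such plants are allowed.

The linear theorem of [7] extends that of Batty and Phong [3] and rests on the theorem of Arendt and Batty [1] and Lyubich and Phong [18]. For nonlinear feedback, the classical results use precompact orbits and the invariance principle, see Dafermos and Slemrod [9], Slemrod [20], Conrad and Pierre [6] and Curtain and Zwart [8].

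The closest result without compactness is that of Hastir and Paunonen [13, Theorem 1.2], who transfer strong stability from linear to monotone feedback. They assume that $\phi$ is locally Lipschitz and that $\operatorname{Re}\langle\phi(y),y\rangle\ge\alpha\|y\|^2$ near zero, as do Paunonen and Seifert [19] in their work on decay rates. For our gains this means $p=2$. In that case the sufficiency of (b) is essentially known, by a theorem of Sz.-Nagy and Foias recalled in Section 4. The new content of Theorem 1.3 is the case $p\ne2$.

Several ideas in the proofs have precedents. Limits of the correlations $\langle z(t+s),z(t)\rangle$ are a standard tool for odd nonexpansive semigroups, see Baillon, Bruck and Reich [2]. Moving a vector through infinitely many orthogonal directions in small steps is familiar from examples such as Hundal's [15]. Section 6 uses a discrete form of the principle, due to Fefferman [11], that $L^p$ multipliers with $p\ne2$ cannot isolate curved sets. Cantor sets built from Bourgain's $\Lambda(p)$ sets appear in Łaba and Wang [17].

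## 2. Some background on system nodes and Fourier multipliers

As in [7], $V=\{(x,v)\in X\times U\mid Ax+Bv\in X\}$ carries the graph norm, and $C\&D\in\mathcal L(V,U)$ is the combined observation/feedthrough operator.

A *trajectory* on an interval is a triple $(z,u,y)$, with $z$ continuous and $u,y$ locally in $L^2$, such that for all $t_1<t_2$, with integrals over $[t_1,t_2]$,
$$\Big(\int z,\int u\Big)\in V,\qquad z(t_2)-z(t_1)=A\int z+B\int u,\qquad \int y=C\&D\Big(\int z,\int u\Big).$$
This includes all the solutions of a well-posed system. Trajectories can be added, shifted and concatenated. A trajectory is *classical* if $(z,u)$ is continuous in $V$, and then $\dot z=Az+Bu$ and $y=C\&D(z,u)$. For any trajectory and $h>0$, the averages
$$z_h(t)=\frac1h\int_t^{t+h}z(s)\,ds$$
and the corresponding $u_h,y_h$ form a classical trajectory.

Impedance passivity is equivalent to the inequality $\operatorname{Re}\langle Ax+Bv,x\rangle\le\operatorname{Re}\langle C\&D(x,v),v\rangle$ on $V$, see [21, Theorem 4.2]. Taking the square root of this nonnegative form, we obtain $W\in\mathcal L(V)$ such that, for $\zeta_j=(x_j,v_j)\in V$,
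$$\begin{aligned}\langle W\zeta_1,W\zeta_2\rangle={}&\langle C\&D\,\zeta_1,v_2\rangle+\langle v_1,C\&D\,\zeta_2\rangle\\&-\langle Ax_1+Bv_1,x_2\rangle-\langle x_1,Ax_2+Bv_2\rangle .\end{aligned}\tag{2.1}$$
Applying this to averages and letting $h\to0$ gives (1.1) for every trajectory.

We write $\hat v(\omega)=\int e^{-i\omega t}v(t)\,dt$, and we denote by $M_p$ the space of Fourier multipliers of $L^p(\mathbb R)$. Its norm is invariant under affine changes of variable. Moreover, $M_p=M_{p'}$ and $\|m\|_\infty\le\|m\|_{M_p}\le\|m\|_{M_q}$ for $2\le p\le q$.

By Figà-Talamanca's theorem [12], $M_p$ is the dual of the Banach space $\mathcal A_p$. For $g\in L^1(\mathbb R)$ this gives $\check g\in\mathcal A_p$ and
$$\|g\|_{(p)}:=\|\check g\|_{\mathcal A_p}=\sup\Big\{\Big|\int mg\Big|\;:\;\|m\|_{M_p}\le1\Big\}. \tag{2.2}$$
Hence $\mathcal A_2\subset\mathcal A_p\subset\mathcal A_q$ for $2\le p\le q$. In particular, $p$-null sets have Lebesgue measure zero.

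Fix a probability density $\varkappa\in C_c^\infty(\mathbb R)$ and put $\varkappa_h(\omega)=h^{-1}\varkappa(\omega/h)$. Translations and modulations act isometrically and strongly continuously on $\mathcal A_p$. Therefore, if $\check\nu\in\mathcal A_p$, then $(\chi\nu)^\vee\in\mathcal A_p$ for all $\chi\in C_c^\infty(\mathbb R)$, and
$$(\nu*\varkappa_h)^\vee\to\check\nu\quad\text{in }\mathcal A_p\quad\text{as }h\to0. \tag{2.3}$$

The following lemma goes back to Herz [14].

**Lemma 2.1.** *If $H$ is a Hilbert space, $a\in L^p(\mathbb R,H)$ and $b\in L^{p'}(\mathbb R,H)$, then $s\mapsto\int\langle a(t+s),b(t)\rangle\,dt$ belongs to $\mathcal A_p$.*

*Proof.* Suppose first that $\dim H<\infty$, and let $g$ be a standard complex Gaussian vector in $H$. The function in question is the expectation of the corresponding function for the scalar signals $\langle a,g\rangle$ and $\langle b,g\rangle$. By Hölder's inequality its norm is at most $C_p\|a\|_p\|b\|_{p'}$, with $C_p$ independent of $H$. The general case follows by density. ∎

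## 3. Impedance passive systems with nonlinear feedback

In this section $\Sigma$ is impedance passive and $\psi$ is a gain of order $p$.

**Lemma 3.1.** *If $\psi(r)=\lambda r$ for all large $r$, then every $z_0\in X$ is the initial state of a closed-loop trajectory on $[0,\infty)$.*

*Proof.* The substitution $a=(u+y)/\sqrt2$, $b=(u-y)/\sqrt2$ turns $\Sigma$ into a scattering passive well-posed system with the same state trajectories, see [21, Theorem 5.2] and [7, Proposition 4.1]. On $[0,1]$ its output is $b=\Psi z_0+\mathbb Fa$, where $\mathbb F$ is a contraction on $L^2([0,1],U)$.

The feedback law reads $a=N(b)$, where $N$ sends $-(y+\phi(y))/\sqrt2$ to $(y-\phi(y))/\sqrt2$. Since $I+\phi$ is bijective and $\phi$ is monotone, $N$ is defined on all of $U$ and is nonexpansive. Also,
$$\|N(b)\|\le\frac{|1-\lambda|}{1+\lambda}\|b\|+\text{const}.$$
Thus $a\mapsto N(\Psi z_0+\mathbb Fa)$ is a nonexpansive map of a large closed ball into itself. It has a fixed point by Browder's theorem. We repeat the argument on $[1,2]$, $[2,3]$, and so on. ∎

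We call a pair of signals $(u,y)$ *$p$-summable* if $u\in L^{p'}$, $y\in L^p$, and $u(t),y(t)\to0$ as $t\to\infty$.

**Lemma 3.2.** *For every closed-loop trajectory on $[0,\infty)$, the pairs $(u_h,y_h)$ are $p$-summable, and $z_h\to z$ uniformly as $h\to0$.*

*Proof.* By (1.1), the function $d=\psi(\|y\|)\|y\|$ is integrable. Up to constants, it dominates $\|y\|^p+\|u\|^{p'}$ where $\|y\|\le1$, and it dominates $\|y\|+\|u\|$ elsewhere. So $y\in L^p+L^1$ and $u\in L^{p'}+L^1$, which gives the first claim.

For the second, apply (1.1) to the difference between the trajectory and its shift. By monotonicity, $\|z(t+s)-z(t)\|\le\|z(s)-z(0)\|$. ∎

The next inequality allows us to compare a closed-loop trajectory with a motion that does not obey the feedback law.

**Lemma 3.3.** *There are $K,r_0>0$ such that, for all $y,v,\eta\in U$ with $\|v\|,\|\eta\|\le r_0$,*
$$\operatorname{Re}\langle-\phi(y)-v,\,y-\eta\rangle\le K\big(\|v\|^{p'}+\|\eta\|^p\big).$$

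*Proof.* Take $r_0=\frac12\min\{1,\psi(1)\}$ and put $r=\|y\|$. The left side is at most
$$\psi(r)\big(\|\eta\|-r/2\big)+r\big(\|v\|-\psi(r)/2\big)+\|v\|\|\eta\|.$$
The first term is positive only if $r<2\|\eta\|$, so it is at most $c2^{p-1}\|\eta\|^p$. The second is positive only if $\psi(r)<2\|v\|$. In that case $r<1$ and $r\le(2c\|v\|)^{1/(p-1)}$, so this term is at most a constant times $\|v\|^{p'}$. Young's inequality bounds the third term. ∎

## 4. Strong stabilization

We first show that energy which is supplied through $p$-summable signals and stays in the plant defines a measure of the kind excluded by Definition 1.2.

**Proposition 4.1.** *Let $\Sigma$ be impedance passive, with $\sigma(A)\cap i\mathbb R\subset iS$ and $S$ closed. Let $(z,u,y)$ be a classical trajectory on $\mathbb R$ that vanishes near $-\infty$, with $(u,y)$ $p$-summable. Then there is a finite positive measure $\nu$ on $S$ such that $\check\nu\in\mathcal A_p$ and*
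$$\lim_{t\to\infty}\langle z(t+s),z(t)\rangle=\check\nu(s)\qquad\forall\,s\in\mathbb R.$$

*Proof.* Put $e(t)=W(z(t),u(t))$. By (2.1),
$$\frac d{dt}\langle z(t+s),z(t)\rangle=\langle y(t+s),u(t)\rangle+\langle u(t+s),y(t)\rangle-\langle e(t+s),e(t)\rangle. \tag{4.1}$$
For $s=0$ this shows that $z$ is bounded and $e\in L^2$. Integrating (4.1) over $\mathbb R$, we see that the limit $R(s)$ in the statement exists. By Lemma 2.1,
$$R\in\mathcal A_p+\mathcal A_{p'}+\mathcal A_2=\mathcal A_p .$$
The function $R$ is continuous and positive definite, so $R=\check\nu$ for a finite positive measure $\nu$, by Bochner's theorem. By dominated convergence,
$$\lim_{t\to\infty}\|(f*z)(t)\|^2=\int|\hat f|^2\,d\nu\qquad\forall\,f\in L^1(\mathbb R). \tag{4.2}$$

To locate the support of $\nu$, take $\hat f\in C_c^\infty(\mathbb R\setminus S)$ and define
$$F(t)=\frac1{2\pi}\int e^{i\omega t}\hat f(\omega)(i\omega I-A)^{-1}\,d\omega .$$
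This is a Schwartz function with values in $\mathcal L(X_{-1},X)$, where $X_{-1}$ is the usual extrapolation space. Since $F'-FA=fI$ on $X$,
$$f*z=F*(\dot z-Az)=F*(Bu).$$
The right side tends to zero at $+\infty$, because $u$ is bounded and tends to zero. By (4.2), $\nu$ is supported in $S$. ∎

To use this proposition we must start from rest. We call a state *reachable* if it can be reached from zero at some time $\tau$ with an input in $C_c^\infty((0,\tau),U)$. The closure $X_c$ of the set of reachable states is a $\mathbb T$-invariant subspace.

We need the following theorem of Sz.-Nagy and Foias, see [22, Proposition II.6.7] and, for semigroups, [5, Theorem 2.8]. *A completely non-unitary contraction semigroup on a Hilbert space is strongly stable if the spectrum of its generator meets $i\mathbb R$ in a set of Lebesgue measure zero.*

**Lemma 4.2.** *Let $\Sigma$ be impedance passive and approximately observable or approximately controllable. If $\sigma(A)\cap i\mathbb R$ has measure zero, then $\operatorname{dist}(z(t),X_c)\to0$ along every classical trajectory on $[0,\infty)$.*

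*Proof.* The space $X_c^\perp$ is $\mathbb T^*$-invariant, so $X_c^\perp\cap\mathcal D(A^*)$ is dense in it. For $\xi$ in this intersection, orthogonality to the reachable states gives $B^*\mathbb T_t^*\xi=0$ for all $t\ge0$. If $\Sigma$ is approximately controllable, it follows that $X_c=X$. We now assume approximate observability.

Let $P$ be the orthogonal projection onto $X_c^\perp$ and put $\mathbb T^\perp_t=P\mathbb T_t|_{X_c^\perp}$. Differentiating $s\mapsto\langle z(s),\mathbb T^*_{t-s}\xi\rangle$, we find that $Pz(t)=\mathbb T_t^\perp Pz(0)$.

The resolvent of $A^*$ leaves $X_c^\perp$ invariant in the right half-plane, and by continuity also on $\rho(A^*)\cap i\mathbb R$. Hence the imaginary spectrum of the generator of $\mathbb T^\perp$ lies in $\sigma(A)$. It remains to show that the unitary subspace $X_u$ of $\mathbb T^\perp$ is trivial.

Since $\mathbb T$ is contractive, $\mathbb T$ and $\mathbb T^\perp$ agree on $X_u$, and so do their adjoints. Let $\xi\in X_u\cap\mathcal D(A)$. Then $A^*\xi=-A\xi$, and (2.1) gives $W(\xi,0)=0$. Using (2.1) again, for all $(x,v)\in V$,
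$$0=\langle C\xi,v\rangle-\langle A\xi,x\rangle-\langle\xi,Ax+Bv\rangle=\langle C\xi-B^*\xi,v\rangle .$$
Every $v\in U$ occurs here, so $C\xi=B^*\xi=0$. The same holds for $\mathbb T_t\xi$, and observability gives $\xi=0$. Thus $X_u=\{0\}$. ∎

**Theorem 4.3.** *Let $\Sigma$ be impedance passive and approximately observable or approximately controllable. Assume that $\sigma(A)\cap i\mathbb R\subset iS$, where $S$ is $p$-null. Then $z(t)\to0$ along every classical trajectory on $[0,\infty)$ with $p$-summable signals. Consequently, every gain of order $p$ strongly stabilizes $\Sigma$.*

*Proof.* By (4.1) with $s=0$, $\|z(t)\|$ has a limit $\ell$. Suppose that $\ell>0$.

Let $\psi_0(r)=r^{p-1}$ for $r\le1$ and $\psi_0(r)=r$ for $r\ge1$. For a reachable state $x$, Lemma 3.1 gives a closed-loop trajectory $\tilde z$ for the gain $\psi_0$ with $\tilde z(0)=x$. For large $t_0$, (1.1) and Lemma 3.3 yield
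$$\|\tilde z(t)-z(t_0+t)\|^2\le\|x-z(t_0)\|^2+2K\int_{t_0}^\infty\big(\|u\|^{p'}+\|y\|^p\big)\qquad\forall\,t\ge0 .$$
Since $S$ has measure zero, Lemma 4.2 lets us choose $t_0$ and $x$ so that the right side is less than $\ell^2/4$. Then $\liminf\|\tilde z(t)\|\ge\ell/2$.

We extend this trajectory backwards, first by a trajectory from $0$ to $x$ and then by zero. By Lemma 3.2, its average with a small $h$ satisfies the assumptions of Proposition 4.1 and does not tend to zero. The resulting measure on $S$ is nonzero, a contradiction. So $\ell=0$.

For a closed-loop trajectory with any gain of order $p$, Lemma 3.2 now gives $z_h(t)\to0$ for each $h$, and therefore $z(t)\to0$. ∎

This proves (b) ⇒ (a) in Theorem 1.3.

**Remark 4.4.** The conclusion extends to the almost impedance passive systems of [7]. Suppose that $\Sigma$ becomes impedance passive when $\mathbf G$ is replaced by $\mathbf G+c_0I$, $c_0>0$, and that $\psi(r)\le\kappa r$ for all $r$, where $\kappa<1/c_0$.

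Then the function $d$ in Lemma 3.2 is still integrable, $u\in L^2$, and the modified output satisfies $\|y+c_0u\|\le\|y\|$. Moreover,
$$\|z(t+s)-z(t)\|^2\le\|z(s)-z(0)\|^2+2c_0\|u(\cdot+s)-u\|_{L^2}^2 .$$
So the conclusions of Lemma 3.2 hold for the trajectory $(z,u,y+c_0u)$ of the modified system, and Theorem 4.3 applies to its averages.

## 5. A class of colocated systems that are destabilized by damping

We now turn a measure into a plant. The state will be a wave packet that passes a sequence of colocated actuators and sensors. Each of them changes the spectral energy density of the packet slightly, and these densities converge to the given measure. The norm (2.2) measures the cost of such a change.

**Lemma 5.1.** *If $g\in C_c^\infty(\mathbb R)$ and $\|g\|_{(p)}<\varepsilon$, then $g$ has a finite representation*
$$g=\sum_j\hat v_j\overline{\gamma_j},\qquad \hat v_j,\gamma_j\in C_c^\infty(\mathbb R),\qquad \sum_j\|v_j\|_{p'}\|\check\gamma_j\|_p<\varepsilon .$$

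*Proof.* The infimum of the last sum over all finite representations is a seminorm $\mathfrak n$ on $C_c^\infty(\mathbb R)$. By the Hahn–Banach theorem there is a linear functional $\Lambda$ with $|\Lambda|\le\mathfrak n$ and $\Lambda(g)=\mathfrak n(g)$.

The form $(v,\check\gamma)\mapsto\Lambda(\hat v\bar\gamma)$ extends to a contractive form on $L^{p'}\times L^p$, invariant under simultaneous translations. Hence $\Lambda(\hat v\bar\gamma)=\int m\hat v\bar\gamma$ for some $m$ with $\|m\|_{M_p}\le1$. Taking $\hat v=g$ and $\gamma=1$ on $\operatorname{supp}g$, we obtain $\mathfrak n(g)=\int mg\le\|g\|_{(p)}$. ∎

Suppose that $S$ is not $p$-null. After multiplying by a cutoff and normalizing, we have a probability measure $\nu$ with compact support $S_0\subset S$ and $\check\nu\in\mathcal A_p$. Put
$$S_n=\{\omega\mid\operatorname{dist}(\omega,S_0)\le1/n\},\qquad X=\bigoplus_{n\ge1}L^2(S_n).$$
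We regard the elements of $X$ as $\ell^2$-valued functions of $\omega$, and we denote the standard basis of $\ell^2$ by $(e_n)$. An element is *smooth* if it has finitely many nonzero components, all in $C_c^\infty(\mathbb R)$.

Let $\Omega\in\mathcal L(X)$ be multiplication by $i\omega$, and put
$$[\alpha,\beta](t)=\langle e^{t\Omega}\alpha,\beta\rangle .$$
For smooth $\alpha,\beta$ this is a Schwartz function.

**Lemma 5.2.** *There are smooth $\alpha_k,\beta_k\in X$ and Schwartz functions $v_k$, $k\geq1$, with the following properties, where*
$$H_{kl}=|[\alpha_k,\beta_l]|+|v_k|*|[\beta_k,\beta_l]| .$$

*(i) $\|\alpha_k\|\to1$ and $\|\beta_k\|\le1$. For each $n$, only finitely many of these vectors have a nonzero $n$-th component.*

*(ii) $\sum_k\|\alpha_{k+1}-\alpha_k-\hat v_k\beta_k\|<\infty$.*

*(iii) $\sum_k\big(\|v_k\|_{p'}^{p'}+\|H_{kk}\|_p^p\big)<\infty$ and $\|v_k\|_1+\|v_k\|_\infty+\|H_{kk}\|_\infty\to0$.*

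*Proof.* (a) Choose smooth functions $0\le\chi_n\le1$, supported in $S_{n+1}$ and equal to $1$ near $S_0$. By (2.3), we can choose $f_n=\nu*\varkappa_{h_n}$ so that $\chi_n=1$ on the supports of $f_n$ and $f_{n+1}$, and
$$\|\chi_n^2\|_{M_p}\,\|f_{n+1}-f_n\|_{(p)}<2^{-n}.$$
The sequence will consist of finite blocks, one for each $n$. We fix $n$ and write $\chi=\chi_n$.

By Lemma 5.1,
$$\tfrac12(f_{n+1}-f_n)=\sum_{j=1}^J\hat v^j\,\overline{\gamma^j},$$
where the functions $y^j=(\chi^2\gamma^j)^\vee$ satisfy $\sum_j\|v^j\|_{p'}\|y^j\|_p<2^{-n}$. We add $y^0=0$ and a Schwartz function $v^0$ whose transform is a constant $\lambda>0$ on $S_1$. By taking $v^0$ small, and multiplying $v^j$ and $\gamma^j$ by reciprocal positive constants for $j\ge1$, we arrange that
$$\sum_{j=0}^J\big(\|v^j\|_{p'}^{p'}+\|y^j\|_p^p\big)<3\cdot2^{-n}. \tag{5.1}$$

(b) For $\theta\in[0,1]$ define
$$a_\theta=\big((1-\theta)f_n+\theta f_{n+1}+4^{-n}\big)^{1/2},\qquad e(\theta)=\cos\tfrac{\pi\theta}2\,e_n+\sin\tfrac{\pi\theta}2\,e_{n+1},$$
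$$\alpha(\theta)=\chi a_\theta\,e(\theta),\qquad \beta^0(\theta)=\lambda^{-1}\chi a_\theta\,e'(\theta),\qquad\beta^j(\theta)=\chi\,\overline{\gamma^j}\,a_\theta^{-1}e(\theta)\quad(j\ge1).$$
These functions are smooth in $(\theta,\omega)$ and supported in $S_{n+1}$. Since $e'(\theta)\perp e(\theta)$, direct computation gives
$$\alpha'(\theta)=\sum_{j=0}^J\hat v^j\beta^j(\theta),\qquad[\alpha(\theta),\beta^j(\theta)]=y^j,\qquad\|\alpha(\theta)\|^2=1+4^{-n}\|\chi\|_2^2. \tag{5.2}$$
The endpoints $\alpha(0)$ and $\alpha(1)$ are within $2^{-n}|S_1|^{1/2}$ of $\sqrt{f_n}\,e_n$ and $\sqrt{f_{n+1}}\,e_{n+1}$, respectively. So the gaps between consecutive paths are summable.

(c) Let $1/\delta$ be a large integer. The $n$-th block consists of the triples
$$(\alpha_k,\beta_k,v_k)=\Big(\alpha(\theta)+\delta\sum_{i<j}\hat v^i\beta^i(\theta),\ \ \delta^{1/p}\beta^j(\theta),\ \ \delta^{1/p'}v^j\Big),$$
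where $(\theta,j)$ runs through $\{0,\delta,\dots,1-\delta\}\times\{0,\dots,J\}$ in lexicographic order. In the following estimates, the constants may depend on $n$ but not on $\delta$ or $\theta$.

The differences in (ii) vanish while $\theta$ stays fixed. By (5.2) and Taylor's formula, they are $O(\delta^2)$ when $\theta$ advances. The last value of $\alpha_k+\hat v_k\beta_k$ is $\alpha(1)+O(\delta^2)$. Thus the block contributes $O(\delta)$ to (ii), apart from the gap between paths.

Again by (5.2),
$$H_{kk}=\delta^{1/p}|y^j|+O(\delta^{1+1/p})$$
in both $L^p$ and $L^\infty$. So the contribution of the block to the sum in (iii) is the left side of (5.1) plus $O(\delta)$.

Finally, $\|\alpha_k-\alpha(\theta)\|$, $\|\beta_k\|$, $\|v_k\|_1$, $\|v_k\|_\infty$ and $\|H_{kk}\|_\infty$ tend to zero with $\delta$, uniformly over the block. We choose $\delta$ so that these quantities and the two $O(\delta)$ errors are at most $2^{-n}$. Then (i)–(iii) hold. ∎

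**Theorem 5.3.** *If the closed set $S$ is not $p$-null, then there is an impedance passive system with $\sigma(A)\cap i\mathbb R\subset iS$, having all the properties listed at the end of Theorem 1.3, which no gain of order $p$ strongly stabilizes.*

*Proof.* (a) First we separate the steps in time. For fixed $l$, the functions $H_{kl}$ and $[\beta_k,\beta_l]$ decrease rapidly, and by (i) they vanish for all but finitely many $k$. Hence there is $L_l\ge1$ such that, with $O_l=\{t:|t|\ge L_l\}$,
$$\|v_l\|_{L^1(O_l)}+\sum_k\Big(\|H_{kl}\|_{L^p(O_l)}+\|H_{kl}\|_{L^\infty(O_l)}+\|[\beta_k,\beta_l]\|_{L^\infty(O_l)}\Big)\le2^{-l}. \tag{5.3}$$
Divide $[0,\infty)$ into consecutive intervals $I_k$ of length $2L_k$, with midpoints $t_k$. Put $b_k=e^{t_k\Omega}\beta_k$ and
$$w(t)=e^{t\Omega}\Big(\alpha_k+\int_{-\infty}^{t-t_k}v_k(\tau)e^{-\tau\Omega}\beta_k\,d\tau\Big),\qquad t\in I_k .$$
On $I_k$ we have
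$$\dot w(t)=\Omega w(t)+v_k(t-t_k)b_k,\qquad|\langle w(t),b_l\rangle|\le H_{kl}(t-t_l). \tag{5.4}$$
By (i) and (iii), $\|w(t)\|\to1$. By (ii) and (5.3), the norms of the jumps of $w$ are summable.

(b) Next we define the plant. The $n$-th component of $w$ vanishes after some time $\tau_n$. Let $Q\in\mathcal L(X)$ multiply the $n$-th component by $\varepsilon_n=2^{-n}/(1+\tau_n)$. Then $Qw$ is bounded, integrable and tends to zero. Put
$$U=\ell^2\oplus X,\qquad A=\Omega-Q,\qquad B\big((c_k),x\big)=\sum_kc_kb_k+Qx,$$
with $C=B^*$ and $\mathbf G(s)=B^*(sI-A)^{-1}B$.

Since $\langle b_k,b_l\rangle=[\beta_k,\beta_l](t_k-t_l)$, (5.3) and Schur's test show that $B$ is bounded. The system is impedance passive because $A$ is dissipative. It is approximately observable and approximately controllable because $B^*$ is injective.

The operator $A$ is normal. Its semigroup is an orthogonal sum of exponentially stable contraction semigroups, so it is strongly stable. The spectrum of $A$ is the closure of $\bigcup_n(iS_n-\varepsilon_n)$, whence $\sigma(A)\cap i\mathbb R=iS_0$.

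(c) Put $v(t)=(v_k(t-t_k)e_k,0)$ on $I_k$, and $\eta=B^*w$. Between the jumps,
$$\dot w=Aw+Bv+Qw.$$
We claim that $(v,\eta)$ is $p$-summable. For $v$ this follows from (iii), and the component $Qw$ of $\eta$ was treated in (b).

We split each remaining component $\langle w,b_l\rangle$ into its parts on and off $I_l$. The parts on $I_l$ have disjoint supports and are controlled by (5.4) and (iii). The part off $I_l$ has bounded support, and by (5.3) its $L^p$ and $L^\infty$ norms are at most $2^{-l}$. Summing over $l$ proves the claim.

(d) Let $\psi$ be a gain of order $p$. For large $t_0$, let $z$ be a closed-loop trajectory on $[t_0,\infty)$ with $z(t_0)=w(t_0)$. It exists by Lemma 3.1, since the bound $\|y\|\le\|B\|\|z(t_0)\|$ allows us to alter $\psi$ for large arguments.

Put $\Gamma=2K(\|v\|^{p'}+\|\eta\|^p)$. By Lemma 3.3, between the jumps,
$$\frac d{dt}\|z-w\|^2\le\Gamma+2\|Qw\|\,\|z-w\| .$$
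Therefore the function
$$\Theta(t)=\Big(\tfrac1{16}+\|z(t)-w(t)\|^2+\int_t^\infty\Gamma\Big)^{1/2}$$
satisfies $\dot\Theta\le\|Qw\|$, and its jumps are no larger than those of $w$. If $t_0$ is large enough, then $\Theta\le1/2$ on $[t_0,\infty)$. Hence $\liminf\|z(t)\|\ge1/2$. ∎

This completes the proof of Theorem 1.3.

**Remark 5.4.** Suppose that $p>2$ and that $S$ carries a compactly supported probability measure with the stronger property $\check\nu\in L^p$. Then a scalar input is enough for stabilization to fail. Take $X=L^2(\nu)$, let $A$ be multiplication by $i\omega$, let $Bv$ be the constant function $v$, and put $C=B^*$. Part (d) above applies to the free motion $w(t)=e^{tA}1$, whose output is $\check\nu$.

By Hölder's inequality, such a measure has finite $\alpha$-energy for all $0<\alpha<2/p$. So this simpler obstruction requires $\dim_HS\ge2/p$.

## 6. A class of spectra of dimension zero

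For a nonempty set $E\subset\{0,\dots,N-1\}$, let $f_E$ be the uniform probability density on $\bigcup_{d\in E}[d/N,(d+1)/N]$. If $N=q^n$, we identify $\{0,\dots,N-1\}$ with the group $G=\mathbb Z_q^n$ through the digits of $d/N=\sum_id_iq^{-i}$. We write $\mathbf T=\mathbb R/2\pi\mathbb Z$.

We use four known results.

- *The homomorphism theorem* [10, Appendix B]. If $m\in M_p$ is continuous and $\iota:\mathbb Z^n\to\mathbb R$ is a homomorphism, then $m\circ\iota$ is a multiplier of $L^p(\mathbf T^n)$ of norm at most $\|m\|_{M_p}$.
- *The Marcinkiewicz–Zygmund inequalities* [24, Section X.7], applied in each variable. Let $q$ be odd. For trigonometric polynomials with frequencies in $\{0,\dots,q-1\}^n$, the normalized $L^p$ norms on $\mathbf T^n$ and on the grid $(2\pi/q)\mathbb Z_q^n$ are equivalent, with constants independent of $q$.
- *Jodeit's theorem* [16]. The piecewise linear interpolant of a multiplier of $L^p(\mathbf T)$ belongs to $M_p$, with norm bounded by a constant times the original norm.
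- *Bourgain's theorem* [4], see also [23]. Let $p_0>2$, and keep each point of $\mathbb Z_q$ independently with probability $q^{2/p_0-1}$. With probability at least $1/2$, all functions $P$ on $\mathbb Z_q$ with frequencies in the resulting set satisfy $\|P\|_{p_0}\le C(p_0)\|P\|_2$, in normalized norms.

**Lemma 6.1.** *Let $q$ be odd, let $\Pi=d^0+H$ be a coset of a subgroup of $G=\mathbb Z_q^n$, and let $\emptyset\ne E\subset\Pi$. Then*
$$\|f_E-f_\Pi\|_{(p)}\le C_{p,n}\Big(\sum_{\xi\ne1}\Big|\frac1{|E|}\sum_{d\in E}\xi(d-d^0)\Big|^p\Big)^{1/p},$$
*where $\xi$ runs through the nontrivial characters of $H$, and $C_{p,n}$ depends only on $p$ and $n$.*

*Proof.* Let $\|m\|_{M_p}\le1$, and let $m_1(\omega)$ be the mean of $m$ over $[\omega,\omega+q^{-n}]$. Then $m_1$ is continuous and $\|m_1\|_{M_{p'}}\le1$. For $d\in G$ put $m_2(d)=m_1(\sum_id_iq^{-i})$. By the first two results above, $m_2$ is a multiplier of $L^{p'}(\hat G)$ of norm at most $C_{p,n}$.

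Apply this multiplier to the function with Fourier coefficients $|H|^{-1}1_\Pi$. The modulus of that function is the indicator of the annihilator of $H$. The modulus of its image, at a character whose restriction to $H$ is $\xi$, is $|k(\xi)|$, where
$$k(\xi)=\frac1{|H|}\sum_{d\in H}m_2(d^0+d)\,\xi(d).$$
All characters of $H$ have equally many extensions to $G$, so $\|k\|_{\ell^{p'}}\le C_{p,n}$. By Fourier inversion on $H$,
$$\int m\,(f_E-f_\Pi)=\sum_{\xi\ne1}k(\xi)\,\frac1{|E|}\sum_{d\in E}\overline{\xi(d-d^0)} .$$
Hölder's inequality and (2.2) complete the proof. ∎

The next lemma shows that, for $p>2$, the unit ball of $M_p$ can barely distinguish Lebesgue measure from the uniform measure on a suitable very sparse set.

**Lemma 6.2.** *Let $p>2$ and $\varepsilon>0$. There are arbitrarily large $N$ and sets $E\subset\{0,\dots,N-1\}$ with*
$$|E|\le N^\varepsilon,\qquad\|f_E-1_{[0,1]}\|_{(p)}\le\varepsilon .$$

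*Proof.* Choose an integer $r$ with $(r+1)/p<r/2$. Then choose an integer $M$ so large that, with $J=\binom M2$ and $n=rM+J$, we have $rM\le\varepsilon n$.

Let $q$ be an odd prime. We write the elements of $G=\mathbb Z_q^n$ as $(x,d_1,\dots,d_J)$, where $x=(x_1,\dots,x_M)$ and $x_i\in\mathbb Z_q^r$. Let $P_1,\dots,P_J$ be the forms $x_i\cdot x_j$ with $i<j$, in any order. Put
$$E_k=\{(x,d)\in G\mid d_l=P_l(x)\text{ for all }l\le k\}.$$
Then $f_{E_0}=1_{[0,1]}$ and $|E_J|=q^{rM}\le N^\varepsilon$, where $N=q^n$.

Fix $k\ge1$, with $P_k=x_i\cdot x_j$. We partition $E_{k-1}$ by fixing $x_i-x_j$, all the other vectors $x_s$, and $d_{k+1},\dots,d_J$. Each piece $\Pi$ is parametrized by $(t,d_k)\in\mathbb Z_q^{r+1}$, where
$$x_i=x_i^0+t,\qquad x_j=x_j^0+t.$$
For $l<k$, at most one factor of $P_l$ depends on $t$, so $d_l=P_l(x)$ is an affine function of $t$. Hence $\Pi$ is a coset of a subgroup isomorphic to $\mathbb Z_q^{r+1}$.

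In these coordinates, $E_k\cap\Pi$ is the paraboloid
$$d_k=(x_i^0+t)\cdot(x_j^0+t).$$
The mean of a nontrivial character over this paraboloid is zero if the character does not depend on $d_k$. Otherwise it is a normalized Gauss sum of modulus $q^{-r/2}$.

The function $f_{E_k}-f_{E_{k-1}}$ is the average over the pieces of $f_{E_k\cap\Pi}-f_\Pi$. Applying Lemma 6.1 to each piece and summing over $k$, we obtain
$$\|f_{E_J}-1_{[0,1]}\|_{(p)}\le J\,C_{p,n}\,q^{(r+1)/p-r/2}.$$
The right side tends to zero as $q\to\infty$. ∎

**Lemma 6.3.** *Let $2<p_0<p$ and $\varepsilon>0$. There are $N\geq2$, a set $E\subset\{0,\dots,N-1\}$ and a continuous $N$-periodic function $m\ge0$ such that*
$$\|f_E-1_{[0,1]}\|_{(p)}\le\varepsilon,\qquad m\ge1\text{ on }E+[0,1],\qquad\frac1N\int_0^Nm\le\varepsilon,\qquad\|m\|_{M_{p_0}}\le C_0,$$
*where $C_0$ depends only on $p_0$.*

*Proof.* Let $N$ be large and odd, and let $E\subset\mathbb Z_N$ be the random set in Bourgain's theorem. By Bernstein's inequality, with probability tending to one, $|E|$ is within a factor $2$ of $N^{2/p_0}$ and all nontrivial character sums over $E$ are $O(N^{1/p_0}\sqrt{\log N})$. We fix a set with these properties that also satisfies Bourgain's inequality. Lemma 6.1, with $\Pi=\mathbb Z_N$, gives
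$$\|f_E-1_{[0,1]}\|_{(p)}=O\big(N^{1/p-1/p_0}\sqrt{\log N}\big).$$

By Bourgain's inequality, the orthogonal projection onto the frequencies in $E$ has norm at most $C(p_0)$ on $L^{p_0}(\mathbb Z_N)$. Applying it on each coset of the grid in $\mathbf T$, we see that $1_{E+N\mathbb Z}$ is a multiplier of $L^{p_0}(\mathbf T)$ with the same bound.

Let $m_0$ be its piecewise linear interpolant, and put $m(\omega)=m_0(\omega)+m_0(\omega-1)$. Then $m\ge1$ on $E+[0,1]$, the mean of $m$ is $2|E|/N$, and Jodeit's theorem bounds $\|m\|_{M_{p_0}}$. It remains to take $N$ large. ∎

*Proof of Theorem 1.4.* (a) Put $p_k=p_0+1/k$. We choose successively $N_k\ge2$ and $E_k\subset\{0,\dots,N_k-1\}$ such that
$$\|f_{E_k}-1_{[0,1]}\|_{(p_k)}\le2^{-k}, \tag{6.1}$$
and we write $T_k=N_1\cdots N_k$, $T_0=1$.

If $k$ is odd or $p_0=2$, we use Lemma 6.2 and require that $|E_k|\le N_k^{1/k}$ and $T_{k-1}\le N_k^{1/k}$. If $k$ is even and $p_0>2$, we use Lemma 6.3 with $\varepsilon=2^{-k}$, which also gives a function $m_k$. Define the compact set
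$$S=\Big\{\sum_{k\ge1}d_k/T_k\ \Big|\ d_k\in E_k\Big\}.$$
For odd $k$, it is covered by at most $N_k^{2/k}$ intervals of length at most $1/N_k$. Hence $\dim_HS=0$.

(b) Let $\nu$ be the distribution of $\sum_kd_k/T_k$ when the $d_k$ are independent and uniform on $E_k$. Let $g_k$ be the density obtained by replacing the tail after the $k$-th term by an independent uniform variable on $[0,1/T_k]$. Then $\check g_k\to\check\nu$ pointwise.

The difference $g_k-g_{k-1}$ is an average of $L^1$-normalized affine copies of $f_{E_k}-1_{[0,1]}$. By (2.2) and (6.1),
$$\|g_k-g_{k-1}\|_{(p)}\le2^{-k}\qquad\text{whenever }p\ge p_k .$$
So $(\check g_k)$ is a Cauchy sequence in $\mathcal A_p$ for every $p>p_0$, and therefore $\check\nu\in\mathcal A_p$. Thus $S$ is not $p$-null for $p>p_0$. Since $\mathcal A_p=\mathcal A_{p'}$, the same holds for $p<p_0'$.

(c) By the inclusions in Section 2, it remains to prove that $S$ is $p_0$-null. For $p_0=2$ this holds because $S$ has measure zero.

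Let $p_0>2$. For even $k$ we have $T_kS\subset N_k\mathbb Z+E_k+[0,1]$. So the function $\tilde m_k(\omega)=m_k(T_k\omega)$ is at least $1$ on $S$. It is nonnegative and $1$-periodic, its mean is at most $2^{-k}$, and $\|\tilde m_k\|_{M_{p_0}}\le C_0$.

Suppose that $\mu$ is a probability measure on $S$ with $\check\mu\in\mathcal A_{p_0}$. Apply (2.2) to $\mu*\varkappa_{h'}-\mu*\varkappa_h$ and let $h'\to0$. Since $\tilde m_k$ is continuous, we get
$$1\le\int\tilde m_k\,d\mu\le\int\tilde m_k\,(\mu*\varkappa_h)+C_0\big\|\check\mu-(\mu*\varkappa_h)^\vee\big\|_{\mathcal A_{p_0}} .$$
By (2.3), the last term is less than $1/2$ for small $h$. With this $h$ fixed, the integral on the right tends to zero as $k\to\infty$ through even values. This is a contradiction. ∎
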